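# Training a Neuron with Output Feedback from Noisy Records: Polynomial Time up to Joint Spectral Radius One and Cryptographic Hardness Beyond

Claude

*Autonomous unpublished manuscript*

***Abstract*—The small gain analysis of a neuron with output feedback guarantees robust training under a positive-realness condition. This paper determines how far that condition can be relaxed by any efficient algorithm that is to predict the noise-free outputs. The neuron has a hyperbolic tangent activation, bounded weights, and arbitrary bounded inputs. It is trained on records that start from rest and are measured in white noise with bounded fourth moments. The deciding quantity is the joint spectral radius $\rho$ of two companion matrices formed from the feedback weights. For every feedback filter with $\rho\le1$, a polynomial-time algorithm makes the average error small after polynomially many records. For every filter with $\rho>1$, assuming local pseudorandom generators, no polynomial-time algorithm does so for all inputs once the weight bound exceeds a constant that depends on the filter. This remains true when the filter is known and the noise is Gaussian with any fixed positive variance. The same threshold governs training on one uninterrupted record, where only the case $\rho=1$ is left open.**

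***Index Terms*—Computational complexity, dynamic networks, exploding gradients, joint spectral radius, output error, perceptron learning, positive realness, small gain argument.**

## I. Introduction

A network that feeds back its output is harder to train than a perceptron, because part of its regression vector is seen only through noise. Two remedies are classical [2]. Substituting the measured outputs biases the weights. Substituting the outputs of the trained model, as in Feintuch's algorithm [3], avoids the bias but places the unknown feedback filter inside the adaptation loop. Convergence proofs then call for a positive-realness condition [4].

Rupp and Sayed [1] analyzed the second remedy for a sigmoidal neuron. They derived a positive-realness condition from the small gain theorem, and they reported successful simulations with a filter that is not positive real. They also observed that their step-size rules compensate for the activation function but not for the filter. This leaves a basic question. For which feedback filters can *some* efficient procedure train the neuron?

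We answer it for a tanh neuron with bounded weights and arbitrary bounded inputs, trained on noisy records that start from rest. The answer depends on one number $\rho$, the largest exponential rate at which a perturbation can grow while the inputs move the neuron in and out of saturation.

1) If $\rho\le1$, the noise-free outputs can be learned in polynomial time under white noise with bounded fourth moments. The algorithm needs neither positive realness, nor persistent excitation, nor the noise distribution. Its error bound is polynomial even in the filter order and in the gain of the feedback path, provided the slope of the activation is bounded below on the operating range.

2) If $\rho>1$, and if local pseudorandom generators exist, then no polynomial-time algorithm succeeds for all inputs and all input weights of norm up to a certain constant. This holds for each such filter, including the known first-order filter $a_1=1.01$, and for Gaussian noise of any fixed positive variance.

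For linear networks, efficient methods that go beyond positive realness are known [5], [6]. For nonlinear recurrent models, the polynomial-time results of [7]–[10] assume that the state is observed exactly, so that the regression vector is available. Measurement noise is treated in [11] through repeated experiments and convex stability certificates. The predictor of [12] lifts a nonlinear system to a linear one, and its bounds depend on the complexity of the lifted system.

On the negative side, exploding gradients are a well-known obstacle to gradient methods [13], [14]. Our second result makes them an obstacle to every efficient method. The closest hardness results concern an autoregressive threshold neuron of growing order whose intermediate outputs are withheld [15], [16]. Here the order is fixed and every output is measured.

The proofs rest on two ideas. The algorithm linearizes the network only as far into a record as it can certify its own accuracy, and a small gain argument shows that the linearization errors never spoil the certificate. The hardness proof shows that a neuron can evaluate any fixed Boolean function of its weights at an amplitude far below the noise. When $\rho>1$, it can then amplify the answer alone.

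### A. Notation

Boldface letters denote vectors and matrices. Input and regression vectors are rows, and all other vectors are columns. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|\mathbf u\|_{\mathbf P}^2=\mathbf u\mathbf P\mathbf u^T$, with the analogous meaning for columns. The $j$th basis vector is $\mathbf e_j$.

## II. The Dynamic Network

### A. The Training Problem

The data consist of $N$ records of length $H$. In record $t$,

$$y_t(i)=f\Big[\mathbf x_{t,i}\mathbf b+\sum_{k=1}^M a_ky_t(i-k)\Big],\qquad d_t(i)=y_t(i)+v_t(i),\tag{1}$$

for $1\le i\le H$, with $y_t(i)=0$ for $i\le0$. We take $f=\tanh$. The symmetric sigmoid of [1] is $\tanh(\beta z/4)$, and the factor $\beta/4$ is absorbed into the weights. We assume $a_M\ne0$, let $\mathbf b\in\mathbb R^n$ and $\mathbf w^T=[\mathbf a^T\ \mathbf b^T]$, and require

$$\|\mathbf x_{t,i}\|\le1,\qquad\|\mathbf w\|\le W,\qquad W\ge1.\tag{2}$$

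The inputs of a record may depend on the earlier records. Conditionally on those records and on the current inputs, the noise satisfies

$$E\mathbf v_t=\mathbf 0,\qquad E\mathbf v_t\mathbf v_t^T=\sigma^2\mathbf I,\qquad Ev_t^4(i)\le\nu^4,\qquad\nu\ge1.\tag{3}$$

An algorithm issues $\hat y_t(i)$ after seeing $\mathbf x_{t,i}$ and before seeing $d_t(i)$. Its predictions need not come from a network of the form (1). Its error energy is

$$\mathcal E=\sum_{t=1}^N\sum_{i=1}^H|y_t(i)-\hat y_t(i)|^2.$$

We call $\mathbf a$ *efficiently trainable* if, for every $W\ge\max(1,\|\mathbf a\|)$ and $\sigma>0$, there are a polynomial-time algorithm, a polynomial $Q$, and a number $\gamma>0$ such that

$$\mathcal E\le Q(n,H)\,N^{1-\gamma}\quad\text{with probability at least }2/3.\tag{4}$$

This must hold for all $n,H,N$ and all inputs and input weights obeying (2), under independent Gaussian noise of variance $\sigma^2$. The algorithm may be randomized. Its running time, and hence the number of digits that it reads from each datum, is polynomial in $n,H,N$.

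### B. The Gain of the Feedback Path

We omit $t$ when discussing one record. For a trial output sequence $\boldsymbol\phi$, taken to be zero at nonpositive times, let

$$\mathbf u_j(\boldsymbol\phi)=[\phi(j-1)\ \cdots\ \phi(j-M)\ \ \mathbf x_j],$$

and write $\mathbf u_j=\mathbf u_j(\mathbf y)$ for the true regression vector. Then $\|\mathbf u_j\|^2\le M+1$, and

$$\|\mathbf u_j(\boldsymbol\phi)-\mathbf u_j(\boldsymbol\phi')\|\le\|\boldsymbol\phi-\boldsymbol\phi'\|,\qquad\sum_j\|\mathbf u_j(\boldsymbol\phi)-\mathbf u_j(\boldsymbol\phi')\|^2\le M\|\boldsymbol\phi-\boldsymbol\phi'\|^2.\tag{5}$$

Let $\mathbf A$ be the $H\times H$ strictly lower triangular Toeplitz matrix of the filter $A(q^{-1})=\sum_ka_kq^{-k}$. As in [1], the mean-value theorem gives

$$(\mathbf I-\mathbf G\mathbf A)(\boldsymbol\phi-\mathbf y)=\mathbf r,\qquad r(j)=\phi(j)-f[\mathbf u_j(\boldsymbol\phi)\mathbf w],\tag{6}$$

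where $\mathbf G$ is diagonal with entries in $[0,1]$. Maximizing over all such matrices, define

$$K_H=\max_{\mathbf G}\|(\mathbf I-\mathbf G\mathbf A)^{-1}\|.$$

This gain is at least one and is nondecreasing in $H$.

Let $\mathbf C_0$ be the $M\times M$ lower shift matrix and put $\mathbf C_g=\mathbf C_0+g\,\mathbf e_1\mathbf a^T$. This is the Jacobian of one step of (1) when the activation has slope $g$. The joint spectral radius of the two extreme cases is

$$\rho(\mathbf a)=\lim_{i\to\infty}\ \max_{g_1,\dots,g_i\in\{0,1\}}\|\mathbf C_{g_i}\cdots\mathbf C_{g_1}\|^{1/i}.$$

We use two published facts [17], [18]. The joint spectral radius of a finite set of matrices depends continuously on the matrices. Also, if the set has no common invariant subspace other than $\{\mathbf 0\}$ and $\mathbb R^M$, and its joint spectral radius is $\rho$, then there is a *Barabanov norm* $|\cdot|$ such that

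$$\max_{\mathbf C}|\mathbf C\boldsymbol\xi|=\rho|\boldsymbol\xi|\quad\text{for all }\boldsymbol\xi.\tag{7}$$

The second fact applies to $\{\mathbf C_g,\mathbf C_1\}$ for every $g<1$. Indeed, a common invariant subspace is invariant under $\mathbf C_0$ and $\mathbf e_1\mathbf a^T$. If it is nonzero, shifting shows that it contains $\mathbf e_M$. It then contains $\mathbf e_1$, since $a_M\neq0$, and hence every $\mathbf e_j$.

The nonzero entries of $(\mathbf I-\mathbf G\mathbf A)^{-1}$ have the form $\mathbf e_1^T\mathbf C_{g_i}\cdots\mathbf C_{g_{j+1}}\mathbf e_1$. Each $\mathbf C_g$ is a convex combination of $\mathbf C_0$ and $\mathbf C_1$, so (7) bounds these entries by a constant times $\rho^{i-j}$. Conversely, (7) provides a free response that grows exactly like $\rho^i$. Its initial state acts as a bounded forcing term on the first $M$ samples, which bounds $K_H$ from below.

Finally, suppose that $\operatorname{Re}\{1-A(e^{j\omega})\}\ge\vartheta>0$ for all $\omega$. If $(\mathbf I-\mathbf G\mathbf A)\boldsymbol\Delta=\mathbf r$, then $\mathbf e=\boldsymbol\Delta-\mathbf r=\mathbf G\mathbf A\boldsymbol\Delta$ satisfies $\|\mathbf e\|^2\le\mathbf e^T\mathbf A\boldsymbol\Delta$. Hence $\vartheta\|\mathbf e\|^2\le\mathbf e^T(\mathbf I-\mathbf A)\mathbf e\le\mathbf e^T\mathbf A\mathbf r$. We have shown the following.

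*Lemma 1:* There is a constant $c$, depending only on $\mathbf a$, such that

$$c^{-1}\rho(\mathbf a)^H\le K_H\le cH\max\{1,\rho(\mathbf a)\}^H.$$

If $\operatorname{Re}\{1-A\}\ge\vartheta>0$, then $K_H\le1+\|\mathbf a\|_1/\vartheta$, and therefore $\rho(\mathbf a)\le1$.

With our normalization, $\operatorname{Re}\{1-A\}>0$ is the frequency condition of [1] for worst-case slopes and small step sizes. Section VIII shows that it is strictly stronger than $\rho\le1$.

### C. The Threshold

The negative result uses the following cryptographic assumption.

*Assumption (local pseudorandom generators):* For every integer $r\ge2$ there are a constant $k$ and maps $\Gamma_n:\{0,1\}^n\to\{0,1\}^{n^r}$ with two properties. Each output bit depends on at most $k$ input bits. Every polynomial-size circuit family distinguishes $\Gamma_n(\mathbf s)$, for uniform $\mathbf s$, from a uniform string with advantage at most $1/3$ for all large $n$.

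Goldreich's construction [19] is the standard candidate. We follow Daniely and Vardi [20] in deriving hardness of learning from such generators, although we require security against circuits.

*Theorem 1:* If $\rho(\mathbf a)\le1$, then $\mathbf a$ is efficiently trainable. If $\rho(\mathbf a)>1$ and the Assumption holds, then it is not.

The first statement is proved in Sections III and IV, and the second in Sections V and VI.

## III. Prediction Within a Record

Suppose that we know a bound $K\ge K_H$ and a bound $R$ on the magnitude of the argument of $f$ in (1). The value $R=W\sqrt{M+1}$ is always admissible. Put $m=f'[R]$. In this section and the next we continue $f$ linearly outside $[-R,R]$, which does not change the data. Then $m\le f'\le1$, and $f'$ is 1-Lipschitz.

At the start of a record we are given an estimate $\hat{\mathbf w}$ and a matrix $\mathbf P$, with $\|\hat{\mathbf w}\|\le2B$ and $\mathbf 0\preceq\mathbf P\preceq B^2\mathbf I$ for some $B\ge1$. The pair is *valid* if

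$$|\mathbf u(\mathbf w-\hat{\mathbf w})|\le\|\mathbf u\|_{\mathbf P}\quad\text{for every row }\mathbf u.\tag{8}$$

The network with weights $\hat{\mathbf w}$ may be unstable, so we do not simulate it. Instead we seek a sequence $\boldsymbol\phi\in\mathbb R^i$ with a small value of

$$J_i(\boldsymbol\phi)=\sum_{j\le i}\Big(|\phi(j)-f[\mathbf u_j(\boldsymbol\phi)\hat{\mathbf w}]|^2+\|\mathbf u_j(\boldsymbol\phi)\|_{\mathbf P}^2\Big).$$

For a valid pair, (6) and (8) give the computable certificate

$$\|\boldsymbol\phi-\mathbf y\|\le K\sqrt{2J_i(\boldsymbol\phi)}.\tag{9}$$

Here and below, $\mathbf y$ is truncated to the appropriate length.

Fix a threshold $0<\eta\le1/(12MKB^2)$ and let $\boldsymbol\phi^0$ be the empty sequence. For $i=1,\dots,H$, proceed as follows.

1) Form $\tilde J_i$ from $J_i$ by replacing $f$, in the $j$th term, by its tangent at $\mathbf u_j(\boldsymbol\phi^{i-1})\hat{\mathbf w}$.
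2) Let $\boldsymbol\phi^i$ minimize the strictly convex quadratic $\tilde J_i$. Predict $\phi^i(i)$, clipped to $[-1,1]$.
3) If $K\sqrt{2J_i(\boldsymbol\phi^i)}>\eta$, stop and predict zero for the rest of the record.

Let $\tau$ be the last index processed. The procedure does not use the references of the current record, so $\tau$ and the $\boldsymbol\phi^i$ do not depend on its noise. The gradual lengthening of the window is familiar from data assimilation [21], and stopping when accuracy cannot be certified is in the spirit of [22].

Assume that the pair is valid, and put

$$e_i=\|\boldsymbol\phi^i-\mathbf y\|,\qquad\ell^2=\sum_{j\le\tau}\|\mathbf u_j\|_{\mathbf P}^2.$$

Let $i\le\tau$. Then $e_{i-1}\le\eta$ by (9), and $J_i(\mathbf y)\le2\ell^2$ by (8). The tangent changes the $j$th residual at $\mathbf y$ by at most $2B^2\|\mathbf u_j-\mathbf u_j(\boldsymbol\phi^{i-1})\|^2$. By (5),

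$$\sqrt{\tilde J_i(\boldsymbol\phi^i)}\le\sqrt{\tilde J_i(\mathbf y)}\le\sqrt2\,\ell+2B^2Me_{i-1}^2.\tag{10}$$

Let $\psi_j$ denote the $j$th linearized residual, $g_j$ the slope of its tangent, and $\boldsymbol\Delta=\boldsymbol\phi^i-\mathbf y$. Subtracting the two residuals gives

$$\Delta(j)-g_j(\mathbf A\boldsymbol\Delta)(j)=\psi_j(\boldsymbol\phi^i)-\psi_j(\mathbf y)-g_j\big(\mathbf u_j(\boldsymbol\phi^i)-\mathbf u_j\big)(\mathbf w-\hat{\mathbf w}).$$

The left side involves the *true* feedback filter. By (8), the vector on the right has norm at most $\sqrt{2\tilde J_i(\boldsymbol\phi^i)}+\sqrt{2\tilde J_i(\mathbf y)}$. Therefore (10) yields

$$e_i\le4K\ell+6KB^2Me_{i-1}^2\le4K\ell+\tfrac12e_{i-1},$$

and so $e_i\le8K\ell$ for all $i\le\tau$.

If step 3 never stops the procedure, the error energy of the record is at most $64HK^2\ell^2$. Suppose that it does stop it. By (5), $\sqrt{J_\tau}$ is Lipschitz with constant $1+3B\sqrt M\le4B\sqrt M$, and thus

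$$\eta<K\sqrt2\,\big(\sqrt2\,\ell+32KB\sqrt M\,\ell\big)\le49K^2B\sqrt M\,\ell.$$

The error energy is at most $4H$, which is then at most $4H(49K^2B\sqrt M\,\ell/\eta)^2$. Both cases are covered by the next statement.

*Lemma 2:* For a valid pair, $e_{j-1}\le\min\{\eta,8K\ell\}$ for all $j\le\tau$, and

$$\sum_{i=1}^H|y(i)-\hat y(i)|^2\le10^4HMK^4B^2\,\ell^2/\eta^2.\tag{11}$$

Thus a large error occurs only if the accurately known part of the record contains a regression vector along which the weights are still uncertain. We train on that part.

## IV. Training and a Small Gain Argument

### A. The Algorithm

The update is a perceptron rule with bias compensation [23]. Its iterates are converted into a valid pair by an adaptation of the online-to-confidence-set method of [24].

Given a failure probability $\delta\in(0,1)$, set $\mu=N^{-1/2}$ and

$$B=3W+\frac2m,\qquad\Lambda=2(n+M)\log(N+1),\qquad\eta=\frac1{12MKB^3\sqrt{H\Lambda}},$$

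$$\lambda=(2HMW\nu)^{c_*}\,\frac{\sqrt N\log(N+1)}\delta,\tag{12}$$

where $c_*$ is a sufficiently large absolute constant. In particular, $\lambda\ge H(M+1)$. Let $\Pi$ denote projection onto the ball of radius $W$.

The noise variance is estimated from the first sample of each record, which involves no feedback. Starting from $\mathbf b_1=\mathbf 0$, run

$$\mathbf b_{t+1}=\Pi\big(\mathbf b_t+\mu\,\mathbf x_{t,1}^T(d_t(1)-f[\mathbf x_{t,1}\mathbf b_t])\big).$$

Let $\sigma_t^2$ be the average of the squared residuals $(d_s(1)-f[\mathbf x_{s,1}\mathbf b_s])^2$ over $s<t$, clipped to $[0,\nu^2]$, with $\sigma_1=0$.

The main recursion starts from $\mathbf w_1=\mathbf 0$. Before record $t$, form

$$\mathbf S_t=2\lambda\mathbf I+\sum_{s<t}\mathbf D_s,\qquad\hat{\mathbf w}_t=\mathbf S_t^{-1}\sum_{s<t}\mathbf D_s\mathbf w_s,\qquad\mathbf P_t=\lambda B^2\mathbf S_t^{-1},$$

with $\mathbf D_s$ defined below. If $\mathbf S_t\succeq\lambda\mathbf I$ and $\|\hat{\mathbf w}_t\|\le2B$, predict as in Section III. Otherwise predict zero and set $\tau=0$.

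After the record, for $j\le\tau$, let $\bar{\mathbf u}_j$ be $\mathbf u_j(\boldsymbol\phi^{j-1})$ with its first $M$ entries clipped to $[-1,1]$. Put $\mathbf u_j^d=\mathbf u_j(\mathbf d_t)$ and $g_j=f'[\bar{\mathbf u}_j\mathbf w_t]$. Let $\mathbf I_j$ be the projection onto the first $\min(j-1,M)$ coordinates. Compute

$$\mathbf D_t=\sum_{j\le\tau}\big((\mathbf u_j^d)^T\mathbf u_j^d-\sigma_t^2\mathbf I_j\big),$$

$$\mathbf h_t=\sum_{j\le\tau}\Big((\mathbf u_j^d)^T\big(d_t(j)-f[\bar{\mathbf u}_j\mathbf w_t]-g_j(\mathbf u_j^d-\bar{\mathbf u}_j)\mathbf w_t\big)+g_j\sigma_t^2\mathbf I_j\mathbf w_t\Big),$$

$$\mathbf w_{t+1}=\Pi(\mathbf w_t+\mu\mathbf h_t).$$

### B. The Noise Terms

Write $\tilde{\mathbf w}_t=\mathbf w-\mathbf w_t$. If $\sigma_t$ were equal to $\sigma$, then by (3) the conditional means of $\mathbf D_t$ and $\mathbf h_t$ would be

$$\bar{\mathbf D}_t=\sum_{j\le\tau}\mathbf u_j^T\mathbf u_j,\qquad\bar{\mathbf h}_t=\sum_{j\le\tau}\mathbf u_j^T\big(f[\mathbf u_j\mathbf w]-f[\mathbf u_j\mathbf w_t]+\omega_t(j)\big).\tag{13}$$

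Here $\omega_t(j)=f[\mathbf u_j\mathbf w_t]-f[\bar{\mathbf u}_j\mathbf w_t]-g_j(\mathbf u_j-\bar{\mathbf u}_j)\mathbf w_t$ is a Taylor remainder, and

$$|\omega_t(j)|\le\tfrac12W^2e_{j-1}^2.\tag{14}$$

Apart from this remainder, $\bar{\mathbf h}_t$ is the perceptron update that would be used if the true regression vectors were known.

In this subsection, $Q$ stands for any quantity bounded by a fixed power of $2HMW\nu$. Whether or not the pairs are valid, $\mathbf h_t,\bar{\mathbf h}_t,\mathbf D_t,\bar{\mathbf D}_t$ have Euclidean or Frobenius norm at most $Q(1+\|\mathbf v_t\|^2)$. Their second moments are therefore at most $Q$.

Let $o_t=y_t(1)-f[\mathbf x_{t,1}\mathbf b_t]$. Since $0\le f'\le1$, we have $o_t\,\mathbf x_{t,1}(\mathbf b-\mathbf b_t)\ge o_t^2$. Expanding $\|\mathbf b-\mathbf b_{t+1}\|^2$ and summing gives

$$2\mu\,E\sum_to_t^2\le W^2+\mu^2N(4W^2+\nu^2).$$

The quantity $(o_t+v_t(1))^2-\sigma^2$ equals $o_t^2$ plus a martingale difference with second moment at most $Q$. Hence $E|\sigma_t^2-\sigma^2|\le Q\sqrt N/(t-1)$ for $t\ge2$, and

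$$E\sum_t|\sigma_t^2-\sigma^2|\le Q\sqrt N\log(N+1).\tag{15}$$

The same energy argument, applied to $\tilde{\mathbf w}_t$, gives for every $t$

$$2\mu\sum_{s\le t}\mathbf h_s^T\tilde{\mathbf w}_s\le W^2+\mu^2\sum_{s\le N}\|\mathbf h_s\|^2.\tag{16}$$

Each of $(\mathbf h_s-\bar{\mathbf h}_s)^T\tilde{\mathbf w}_s$, $\mathbf D_s-\bar{\mathbf D}_s$, and $(\mathbf D_s-\bar{\mathbf D}_s)\tilde{\mathbf w}_s$ is a martingale difference with second moment at most $Q$, plus a term of norm at most $Q|\sigma_s^2-\sigma^2|$. By Doob's inequality and (15), the largest partial sum of each has expected norm at most $Q\sqrt N\log(N+1)$. Combining this with (16), (12), and Markov's inequality gives the following.

*Lemma 3:* With probability at least $1-\delta$, for all $t\le N$,

$$\sum_{s\le t}\bar{\mathbf h}_s^T\tilde{\mathbf w}_s\le\lambda,\qquad\Big\|\sum_{s\le t}(\mathbf D_s-\bar{\mathbf D}_s)\Big\|\le\lambda,\qquad\Big\|\sum_{s\le t}(\mathbf D_s-\bar{\mathbf D}_s)\tilde{\mathbf w}_s\Big\|\le\lambda.\tag{17}$$

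### C. Closing the Loop

Assume (17). Then $\mathbf S_t\succeq\mathbf V_t=\lambda\mathbf I+\sum_{s<t}\bar{\mathbf D}_s$. Since $\operatorname{tr}(\mathbf V_t^{-1}\bar{\mathbf D}_t)\le H(M+1)/\lambda\le1$, this trace is at most $2\log(\det\mathbf V_{t+1}/\det\mathbf V_t)$. Writing $\ell_t$ for the value of $\ell$ in record $t$, we obtain

$$\sum_t\ell_t^2\le\lambda B^2\sum_t\operatorname{tr}(\mathbf V_t^{-1}\bar{\mathbf D}_t)\le\lambda B^2\Lambda.\tag{18}$$

We show by induction that every pair $(\hat{\mathbf w}_t,\mathbf P_t)$ is valid and satisfies $\|\hat{\mathbf w}_t\|\le2B$. Suppose that this holds before record $t$. Lemma 2, (14), and (18) give

$$\sum_{s<t}\sum_j\omega_s^2(j)\le16W^4HK^2\eta^2\sum_{s<t}\ell_s^2\le\big(16W^4HK^2\eta^2B^2\Lambda\big)\lambda\le\lambda.\tag{19}$$

This is the small gain step. Weight uncertainty produces output error, which returns as linearization error, and our choice of $\eta$ keeps the gain of that loop below one.

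Since $f'\ge m$, (13) implies

$$\bar{\mathbf h}_s^T\tilde{\mathbf w}_s\ge\frac m2\,\tilde{\mathbf w}_s^T\bar{\mathbf D}_s\tilde{\mathbf w}_s-\frac1{2m}\sum_j\omega_s^2(j).$$

By (17) and (19), it follows that $\sum_{s<t}\tilde{\mathbf w}_s^T\bar{\mathbf D}_s\tilde{\mathbf w}_s\le3\lambda/m^2$. Now

$$\mathbf S_t(\mathbf w-\hat{\mathbf w}_t)=2\lambda\mathbf w+\sum_{s<t}(\mathbf D_s-\bar{\mathbf D}_s)\tilde{\mathbf w}_s+\sum_{s<t}\bar{\mathbf D}_s\tilde{\mathbf w}_s.$$

In the norm defined by $\mathbf S_t^{-1}$, the first two terms contribute at most $(2W+1)\sqrt\lambda$. The third contributes at most $\sqrt{3\lambda}/m$, by the Cauchy–Schwarz inequality and $\sum_{s<t}\bar{\mathbf D}_s\preceq\mathbf S_t$. Thus

$$\|\mathbf w-\hat{\mathbf w}_t\|_{\mathbf S_t}\le B\sqrt\lambda.$$

This gives (8) and $\|\hat{\mathbf w}_t\|\le W+B\le2B$, completing the induction. Summing (11) and using (18) proves the following result.

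*Theorem 2:* Assume (1)–(3). Given $M,N,\delta$ and the bounds $W,R,K,\nu$, the algorithm satisfies, with probability at least $1-\delta$,

$$\mathcal E\le2\cdot10^6H^2M^3K^6B^{10}\Lambda^2\lambda=\operatorname{poly}\Big(n,M,H,W,K,\frac1m,\nu\Big)\frac{\sqrt N\log^3(N+1)}\delta.$$

It uses $\operatorname{poly}(n,M,H)$ arithmetic operations and evaluations of elementary functions per record.

Exact arithmetic is not essential. The proof uses only one-step inequalities, which tolerate small additive errors. The matrices $\mathbf S_t$ are bounded below, and the least-squares problems contain a unit triangular block with entries at most $2B$ in magnitude. Condition numbers are therefore at most exponential, and polynomially many digits suffice.

For fixed $\mathbf a$ with $\rho(\mathbf a)\le1$, Lemma 1 permits $K=cH$, and $m$ is a constant once $W$ is fixed. This proves the first half of Theorem 1.

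## V. Computation Below the Noise Level

### A. Deviations from a Nominal Trajectory

We return to $f=\tanh$ on the whole line. Choose a nominal sequence $\bar z(i)$, put $\bar y(i)=f[\bar z(i)]$, and suppose that

$$\mathbf x_i\mathbf b=\bar z(i)-\sum_ka_k\bar y(i-k)+q(i).\tag{20}$$

Let $\boldsymbol\xi_i$ collect the last $M$ deviations $y-\bar y$, the most recent first. Then

$$\boldsymbol\xi_i=\mathbf C_0\boldsymbol\xi_{i-1}+\big(f[\bar z(i)+\mathbf a^T\boldsymbol\xi_{i-1}+q(i)]-f[\bar z(i)]\big)\mathbf e_1.\tag{21}$$

The input weights will contain secret bits $\mathbf s$. By choosing $\mathbf x_i$, we can make $q(i)$ any small affine function of these bits without knowing them.

### B. Evaluating a Boolean Function

Fix $k$ and take $\bar z=0$. For a unit vector $\mathbf c\in\mathbb R^{Mk+1}$, consider the block of $Mk+1$ steps with $q(i)=c_i\theta$. Let $\mathbf F_{\mathbf c}(\theta)$ be its final state when it starts from zero. This function is real analytic on $\mathbb R$, and it is odd both in $\theta$ and in $\mathbf c$.

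The first $k$ derivatives of $\mathbf F_{\mathbf c}$ at zero define a continuous odd map from the unit sphere of $\mathbb R^{Mk+1}$ to $\mathbb R^{Mk}$. By the Borsuk–Ulam theorem, they all vanish for some $\mathbf c$. Fix this $\mathbf c$.

The function $\mathbf F_{\mathbf c}$ is not identically zero. To see this, let $i$ be the last index with $c_i\ne0$. Since $f$ is bounded, $\boldsymbol\xi_i\ne\mathbf 0$ for large $\theta$. Since $a_M\ne0$, a step with $q=0$ cannot take a nonzero state to zero. Analyticity now gives an odd integer $\kappa>k$ and a vector $\mathbf p\ne\mathbf 0$ such that

$$\mathbf F_{\mathbf c}(\theta)=\theta^\kappa\mathbf p+O(|\theta|^{\kappa+1}).$$

Let $\boldsymbol\Phi=\mathbf C_1^{Mk+1}$, which is invertible. If the block starts from $\boldsymbol\xi=O(\epsilon^\kappa)$ and $\theta=O(\epsilon)$, it ends at

$$\boldsymbol\Phi\boldsymbol\xi+\theta^\kappa\mathbf p+O(\epsilon^{\kappa+1}),\tag{22}$$

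because the remaining terms that involve $\boldsymbol\xi$ are $O(\|\boldsymbol\xi\|^2+\|\boldsymbol\xi\||\theta|)$.

Every function $\chi:\{0,1\}^k\to\{0,1\}$ is a polynomial of degree at most $k$. By polarization, the $\kappa$th powers of affine functions span the polynomials of degree at most $\kappa$. As $\kappa$ is odd, coefficients can be absorbed into the powers, so

$$\chi(\mathbf s)=\sum_{l=0}^{L-1}\alpha_l(\mathbf s)^\kappa$$

for some affine functions $\alpha_l$. By the Cayley–Hamilton theorem, there are real numbers $\pi_{lj}$ with $\sum_{j=0}^{M-1}\pi_{lj}\boldsymbol\Phi^{lM+j}=\mathbf I$ for each $l$.

Run $LM$ blocks in succession. In the block that is followed by exactly $lM+j$ others, take $\theta=\epsilon\,\pi_{lj}^{1/\kappa}\alpha_l(\mathbf s)$. By (22), the leading term of the final state is

$$\epsilon^\kappa\sum_{l,j}\pi_{lj}\,\alpha_l(\mathbf s)^\kappa\,\boldsymbol\Phi^{lM+j}\mathbf p=\epsilon^\kappa\chi(\mathbf s)\mathbf p.$$

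*Lemma 4:* For every $k$ there are $\kappa$ and $\mathbf p\ne\mathbf 0$ with the following property. For every $\chi:\{0,1\}^k\to\{0,1\}$, there is a fixed finite sequence of affine functions of $\mathbf s$ which, when multiplied by $\epsilon$ and used as $q(i)$ with $\bar z=0$, takes any state of size $O(\epsilon^{\kappa+1})$ to

$$\epsilon^\kappa\chi(\mathbf s)\mathbf p+O(\epsilon^{\kappa+1}).$$

All intermediate states are $O(\epsilon)$. The implied constants depend only on $\mathbf a$ and $k$.

### C. Amplifying and Erasing the Answer

Assume now that $\rho(\mathbf a)>1$. By continuity, we may choose $g_0\in(0,1)$ such that $g_0\|\mathbf a\|_1\le1/2$ and the pair $\{\mathbf C_{g_0},\mathbf C_1\}$ has joint spectral radius $\rho_0>1$. Let $|\cdot|$ be a Barabanov norm for this pair, and let $z_0>0$ satisfy $f'[z_0]=g_0$.

From here on $q=0$. The Jacobian of (21) at $\boldsymbol\xi$ differs from $\mathbf C_{f'[\bar z]}$ by at most $c_0|\boldsymbol\xi|$ in the induced norm, where $c_0>0$ depends only on $\mathbf a$. Put $r_0=(\rho_0-1)/(2c_0)$.

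Run (21) from the reference state $\boldsymbol\xi_0^*=\epsilon^\kappa\mathbf p$. At each step, choose $\bar z\in\{0,z_0\}$ so that $\mathbf C_{f'[\bar z]}$ attains the maximum in (7) for the current reference state. As long as $|\boldsymbol\xi_j^*|<r_0$,

$$\frac{1+\rho_0}2|\boldsymbol\xi_j^*|\le(\rho_0-c_0|\boldsymbol\xi_j^*|)|\boldsymbol\xi_j^*|\le|\boldsymbol\xi_{j+1}^*|\le2\rho_0|\boldsymbol\xi_j^*|.$$

Stop when the norm first reaches $r_0$. This takes $\Theta(\log(1/\epsilon))$ steps, and $\sum_j|\boldsymbol\xi_j^*|$ is bounded by a constant that depends only on $\mathbf a$.

Apply the same nominal sequence to the state produced by Lemma 4, and let

$$\zeta_j=|\boldsymbol\xi_j-\chi(\mathbf s)\boldsymbol\xi_j^*|\,/\,|\boldsymbol\xi_j^*|.$$

Then $\zeta_0=O(\epsilon)$. For either value of $\chi(\mathbf s)$, the sequence $\chi(\mathbf s)\boldsymbol\xi_j^*$ is a trajectory of (21). While $\zeta_j\le1$, both trajectories lie in the ball of radius $2|\boldsymbol\xi_j^*|$, and so

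$$\zeta_{j+1}\le\frac{\rho_0+2c_0|\boldsymbol\xi_j^*|}{\rho_0-c_0|\boldsymbol\xi_j^*|}\,\zeta_j\le(1+3c_0|\boldsymbol\xi_j^*|)\,\zeta_j.$$

The product of these factors is bounded, so $\zeta_j=O(\epsilon)$ throughout. Because the answer grows at the largest possible rate, the other information about $\mathbf s$ cannot overtake it.

Finally, hold $\bar z=z_0+2\|\mathbf a\|_1$. All deviations have magnitude at most two, so all slopes are now at most $g_0$. The maximum-norm distance between any two of our trajectories, including the zero trajectory, does not increase and is halved every $M$ steps. After $O(\log(1/\epsilon))$ steps, the state has norm at most $\epsilon^{\kappa+1}$. Prolonging this stage gives all $\chi$ a common record length.

Let $\mathbf y^0=\bar{\mathbf y}$. Let $\mathbf y^1$ equal $\bar{\mathbf y}$ during the evaluation stage, and $\bar{\mathbf y}$ plus the first entry of the reference state afterward. The geometric growth and decay above give the following.

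*Lemma 5:* Let $\rho(\mathbf a)>1$. There are $c_1,c_2>0$, depending only on $\mathbf a$, such that for every $k$, all small $\epsilon$, and every $\chi:\{0,1\}^k\to\{0,1\}$, the record just constructed has length $H=O(\log(1/\epsilon))$ and satisfies

$$c_1\le\|\mathbf y^1-\mathbf y^0\|\le c_2,\qquad\|\mathbf y-\mathbf y^{\chi(\mathbf s)}\|=O(\epsilon).\tag{23}$$

The vectors $\mathbf y^0,\mathbf y^1$ do not depend on $\mathbf s$. The conclusion holds for any initial deviation of norm at most $\epsilon^{\kappa+1}$, and the final deviation obeys the same bound.

## VI. Hardness of Training

Let $\rho(\mathbf a)>1$, fix $\sigma>0$, and consider any polynomial-time algorithm. We may assume that its predictions lie in $[-1,1]$. Fix $r\ge2$ and take $\Gamma_n$ from the Assumption. Put $N=n^r$ and $\epsilon=1/N$.

The nominal part of (20) has magnitude at most $W_0=z_0+3\|\mathbf a\|_1$. For a seed $\mathbf s\in\{0,1\}^n$, use the $n+1$ input weights

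$$\mathbf b^T=[\,2W_0\ \ \ \mathbf s^T/\sqrt n\,].$$

Let record $t$ be the record of Lemma 5 for the $t$th output bit of $\Gamma_n$. Equation (20) is realized by an input whose first entry has magnitude at most $1/2+O(\epsilon)$, and which has at most $k$ other nonzero entries, each of size $O(\epsilon\sqrt n)$. These inputs do not depend on $\mathbf s$. For large $n$, (2) holds with $W=\|\mathbf a\|+2W_0+1$.

We now build a test for a string $\beta_1,\dots,\beta_N$ of bits. Give the algorithm these inputs and the references $\mathbf y_t^{\beta_t}+\mathbf v_t$, with independent Gaussian noise of variance $\sigma^2$, and compute

$$\mathcal E'=\sum_t\|\hat{\mathbf y}_t-\mathbf y_t^{\beta_t}\|^2.$$

A polynomial-size circuit can do this. The required digits of the inputs and of $\mathbf y_t^0,\mathbf y_t^1$ are wired in, and the required digits of the references can be sampled with exponentially small error in total variation.

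Suppose first that the string is uniform. Given the earlier records, $\beta_t$ is a fair bit. By (23), every rule for guessing it from record $t$ errs with probability at least

$$p_0=\Pr\{\mathcal N(0,1)>c_2/(2\sigma)\}.$$

One such rule selects the vector $\mathbf y_t^0$ or $\mathbf y_t^1$ nearest to $\hat{\mathbf y}_t$. When this rule errs, the record contributes at least $c_1^2/4$ to $\mathcal E'$. By Azuma's inequality, $\mathcal E'\ge c_3N$ with probability $1-o(1)$, where $c_3=p_0c_1^2/8$.

By the Assumption, it follows that $\mathcal E'\ge c_3N/2$ with probability at least $2/3-o(1)$ when the string is $\Gamma_n(\mathbf s)$ for a uniform seed. The factor $1/2$ leaves room for rounding in the test.

For such a string, (23) shows that the simulated references differ from those of the true network by $O(\epsilon\sqrt N/\sigma)=o(1)$ in total variation. Moreover, $\mathcal E'\le2\mathcal E+O(N\epsilon^2)$. Averaging over the seed gives the following result, with $c=c_3/8$.

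*Theorem 3:* Let $\rho(\mathbf a)>1$ and $\sigma>0$, and suppose that the Assumption holds. There are constants $W=W(\mathbf a)$ and $c=c(\mathbf a,\sigma)>0$ with the following property. For every integer $r\ge2$, every polynomial-time algorithm, and all large $n$, there are $\mathbf b\in\mathbb R^{n+1}$ and inputs obeying (2), forming $N=n^r$ records of length $H=O(\log n)$, such that

$$\Pr\{\mathcal E\ge cN\}\ge1/2$$

under independent Gaussian noise of variance $\sigma^2$. The constant in $O(\log n)$ depends on $\mathbf a$ and $r$. The algorithm may know $\mathbf a$ and $\sigma$.

Taking $r\gamma$ larger than the degree of $Q$ contradicts (4). This completes the proof of Theorem 1.

The same argument excludes every bound of the form $\operatorname{poly}(n)\,2^{o(H)}N^{1-\gamma}$. On the other hand, Theorem 2 and Lemma 1 provide such a bound with $2^{O(H)}$. Thus, when $\rho>1$ and under the Assumption, an exponential dependence on the record length is both necessary and sufficient for polynomial-time training.

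The obstruction is purely computational. By (6) and Lemma 1, there is a grid of weight vectors, of size $\exp(\operatorname{poly}(n,H,\log N))$, one of which reproduces all outputs to within $1/(NH)$. The Bayes mixture over this grid has cumulative Kullback–Leibler divergence $\operatorname{poly}(n,H,\log N)$ from the true law of the records. By Pinsker's inequality, it estimates the probabilities $\Pr\{d_t(i)>0\}$ with a total expected squared error of the same form. For fixed $\sigma$, the output $y_t(i)$ is a Lipschitz function of this probability. Hence $E\mathcal E\le\operatorname{poly}(n,H,\log N)$ is attainable for every $\mathbf a$ if time is unlimited.

## VII. Training Without Restarts

Consider now one record of arbitrary length $T$. The records of Section VI can be concatenated, because Lemma 5 leaves an admissible initial deviation for the next one. This gives a record of length $T=NH$ on which the error energy is at least of order $T/\log T$ with probability at least $1/2$. Hardness therefore persists.

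For the positive direction, assume $\rho(\mathbf a)<1$. It is enough here that the noise have conditional mean zero and conditional variance at most $\nu^2$, given the past and the current input. We combine the deviation equation (21) with the defensive forecasting method of Vovk [25].

Let $R=W\sqrt{M+1}$ and $m=f'[R]$. Choose $L$ so that every product of $L$ matrices $\mathbf C_g$, $0\le g\le1$, has norm at most $1/(4\sqrt M)$. The algorithm selects $\hat z(i)\in[-R,R]$ and predicts $\hat y(i)=f[\hat z(i)]$. Let $\boldsymbol\zeta_i$ collect $\hat z(j)$ and $\mathbf u_j(\hat{\mathbf y})$ for $i-L<j\le i$, with zeros for $j\le0$. Regard

$$S_i=\sum_{j<i}(d(j)-\hat y(j))\exp(\boldsymbol\zeta_j^T\boldsymbol\zeta_i)$$

as a function of $\hat z(i)$. Choose $\hat z(i)=R$ if $S_i(R)\ge0$. Failing that, choose $-R$ if $S_i(-R)\le0$. Otherwise, find by bisection a point where $|S_i|\le1$. In every case, the error $e(i)=y(i)-\hat y(i)$ satisfies $e(i)S_i\le2$.

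Let $\Psi(\boldsymbol\zeta)=\bigoplus_{k\ge0}\boldsymbol\zeta^{\otimes k}/\sqrt{k!}$ and $Z_i=\sum_{j\le i}(d(j)-\hat y(j))\Psi(\boldsymbol\zeta_j)$. Then $S_i=\langle Z_{i-1},\Psi(\boldsymbol\zeta_i)\rangle$, and expanding $\|Z_i\|^2$ gives

$$E\|Z_T\|^2\le T\big(4+(4+\nu^2)\exp(L(R^2+M+1))\big).\tag{24}$$

The errors obey (21) with $\bar z=\hat z$ and $q(i)=\mathbf u_i(\hat{\mathbf y})\mathbf w-\hat z(i)$. We have $|q(i)|\le2R$. Also $q(i)+(\mathbf A\mathbf e)(i)=\mathbf u_i\mathbf w-\hat z(i)$, which has magnitude at most $|e(i)|/m$. Hence

$$\|\mathbf q\|\le(1/m+\|\mathbf a\|_1)\|\mathbf e\|.\tag{25}$$

Let $F(i)$ be the output deviation at time $i$ when (21) is restarted from zero at time $i-L$. By the mean-value theorem and the choice of $L$, $\|\mathbf e-\mathbf F\|\le\|\mathbf e\|/4$.

Now $F(i)$ is a fixed smooth function of the last $L$ values of $\hat z$ and $q$, and it vanishes when those values of $q$ do. It can therefore be written as $\sum_{k<L}q(i-k)F_k$, with continuous functions $F_k$ of the same $2L$ bounded variables. Replace each $F_k$ by a sufficiently accurate polynomial approximation. By (25), the resulting polynomial $U(i)$ satisfies $\|\mathbf F-\mathbf U\|\le\|\mathbf e\|/4$. Consequently,

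$$\mathbf e^T\mathbf U\ge\tfrac12\|\mathbf e\|^2.$$

The polynomial depends only on $\mathbf a$ and $W$. Its variables are linear forms in $\boldsymbol\zeta_i$ of norm at most $1+W$. Thus $U(i)=\langle\Theta,\Psi(\boldsymbol\zeta_i)\rangle$ for a fixed $\Theta$ whose norm is bounded independently of $n$ and $T$. Since the noise has conditional mean zero,

$$E\|\mathbf e\|^2\le2E\langle\Theta,Z_T\rangle\le2\|\Theta\|\sqrt{E\|Z_T\|^2}.$$

Together with (24), this proves the following.

*Theorem 4:* Consider one record of length $T$ that starts from rest and obeys (2).

1) If $\rho(\mathbf a)<1$, and the noise has conditional mean zero and variance at most $\nu^2$, then a polynomial-time algorithm that is given $M$, $W$, and $L$ achieves $E\mathcal E\le C(\mathbf a,W,\nu)\sqrt T$.
2) If $\rho(\mathbf a)>1$, $W\ge W(\mathbf a)$, and the Assumption holds, then no polynomial-time algorithm guarantees $\mathcal E\le\operatorname{poly}(n)T^{1-\gamma}$ with probability $2/3$, for any $\gamma>0$ and Gaussian noise of any fixed positive variance.

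Unlike the bound of Theorem 2, the constant $C(\mathbf a,W,\nu)$ is not claimed to be polynomial in the order or the gain of the feedback path.

## VIII. Examples

For $M=1$ we have $\rho=|a_1|$. On records that start from rest, $a_1=1$ is therefore efficiently trainable, whereas under the Assumption $a_1=1.01$ is not.

For $M=2$ the threshold also has a closed form. Let $h(0),h(1),\dots$ be the impulse response of $1/(1-A)$. Since $\mathbf C_0=\mathbf e_2\mathbf e_1^T$,

$$\mathbf C_0^2=\mathbf 0,\qquad\mathbf C_0\mathbf C_1^{k+1}\mathbf C_0=a_2h(k)\,\mathbf C_0.$$

If $|a_2h(k)|>1$ for some $k$, then $\mathbf C_0\mathbf C_1^{k+1}$ has an eigenvalue outside the unit circle. Otherwise $h$ is bounded, hence so are the powers of $\mathbf C_1$, and the identities above bound all products. Therefore

$$\rho(\mathbf a)\le1\iff|a_2h(k)|\le1\ \text{ for all }k\ge0.\tag{26}$$

Consider $1-A=1+0.9q^{-1}+0.9q^{-2}$. Its real part falls to $-0.0125$, as in the second simulated filter of [1], so at $\beta=4$ it fails the positive-realness condition. Here $h(0)=1$ and $|h(k)|\le0.9^{k/2}/\sqrt{0.775}$, which gives $|a_2h(k)|<0.98$ for all $k$. This network is efficiently trainable.

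Now take $1-A=1+1.5q^{-1}+0.9q^{-2}$. The poles of $1/(1-A)$ have the same modulus $\sqrt{0.9}$, so the linear filter is again stable. However, $|a_2h(1)|=1.35$. Under the Assumption, inserting the activation function turns this stable linear filter into a network that is not efficiently trainable.

## IX. Concluding Remarks

For a tanh neuron with output feedback, trained on noisy records with arbitrary bounded inputs, positive realness can be relaxed to $\rho\le1$. Assuming local pseudorandom generators, it can be relaxed no further. The boundary of efficient training is exactly the point at which gradients can begin to grow exponentially.

The results concern prediction of the outputs, since the weights need not be identifiable without excitation. They do not assert that the original recursion of [1] converges whenever $\rho\le1$, and the exponents in Theorem 2 have not been optimized. The hard inputs are specially constructed, so particular input distributions may well be tractable when $\rho>1$. It remains open whether the dependence on $1/m$ can be removed, and whether a bound polynomial in the order and gain of the feedback path is possible without restarts. The case $\rho=1$ without restarts is also open.

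## References

[1] M. Rupp and A. H. Sayed, "Supervised learning of perceptron and output feedback dynamic networks: A feedback analysis via the small gain theorem," *IEEE Trans. Neural Networks*, vol. 8, 1997.

[2] K. S. Narendra and K. Parthasarathy, "Identification and control of dynamical systems using neural networks," *IEEE Trans. Neural Networks*, vol. 1, pp. 4–27, 1990.

[3] P. L. Feintuch, "An adaptive recursive LMS filter," *Proc. IEEE*, vol. 64, pp. 1622–1624, 1976.

[4] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Automat. Contr.*, vol. 22, 1977.

[5] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Machine Learning Res.*, vol. 19, 2018.

[6] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "Spectral filtering for general linear dynamical systems," in *Proc. NeurIPS*, 2018.

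[7] S. Oymak, "Stochastic gradient descent learns state equations with nonlinear activations," arXiv:1809.03019, 2018.

[8] S. Bahmani and J. Romberg, "Convex programming for estimation in nonlinear recurrent models," arXiv:1908.09915, 2019.

[9] D. J. Foster, A. Rakhlin, and T. Sarkar, "Learning nonlinear dynamical systems from a single trajectory," arXiv:2004.14681, 2020.

[10] P. Jain, S. S. Kowshik, D. Nagaraj, and P. Netrapalli, "Near-optimal offline and streaming algorithms for learning non-linear dynamical systems," arXiv:2105.11558, 2021.

[11] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Stable nonlinear identification from noisy repeated experiments via convex optimization," arXiv:1303.4175, 2013.

[12] E. Dogariu, A. Brahmbhatt, and E. Hazan, "Universal learning of nonlinear dynamics," arXiv:2508.11990, 2025.

[13] R. Pascanu, T. Mikolov, and Y. Bengio, "On the difficulty of training recurrent neural networks," in *Proc. ICML*, 2013.

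[14] J. M. Mikhaeil, Z. Monfared, and D. Durstewitz, "On the difficulty of learning chaotic dynamics with RNNs," arXiv:2110.07238, 2021.

[15] N. Joshi *et al.*, "A theory of learning with autoregressive chain of thought," in *Proc. COLT*, 2025.

[16] R. Magen, N. Joshi, and G. Vardi, "The surprising expressivity of a single neuron with autoregressive chain-of-thought," arXiv:2610.17283, 2026.

[17] N. E. Barabanov, "Lyapunov indicator of discrete inclusions, I–III," *Automation and Remote Control*, vol. 49, 1988.

[18] F. Wirth, "The generalized spectral radius and extremal norms," *Linear Algebra Appl.*, vol. 342, pp. 17–40, 2002.

[19] O. Goldreich, "Candidate one-way functions based on expander graphs," *Electronic Colloquium on Computational Complexity*, 2000.

[20] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," arXiv:2101.08303, 2021.

[21] C. Pires, R. Vautard, and O. Talagrand, "On extending the limits of variational assimilation in nonlinear chaotic systems," *Tellus A*, vol. 48, 1996.

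[22] L. Li, M. L. Littman, and T. J. Walsh, "Knows what it knows: A framework for self-aware learning," in *Proc. ICML*, 2008.

[23] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, 2007.

[24] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Online-to-confidence-set conversions and application to sparse stochastic bandits," in *Proc. AISTATS*, 2012.

[25] V. Vovk, "Non-asymptotic calibration and resolution," *Theoretical Computer Science*, vol. 387, 2007.
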